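# A Cube-Root Law for Drawdown Control in Recursive Self-Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving agent needs a gate that keeps useful updates without letting small losses add up. The noninferiority gate TRUST of Gao, Qi and Cui (2026) asymptotically accepts every improvement, but its drawdown bound can grow linearly in the number of rounds $T$. We determine how far this can be improved when the gate sees the candidate and the incumbent only through their scores on at most $n$ fresh tasks per round. Any gate that accepts nearly all improvements can be made to lose order $\min\{1,T/\sqrt n\}$. Suppose instead that the gate must discard little *net* improvement over any stretch of rounds. For $n$ and $T$ above a constant, the best simultaneous bound on this quantity and on the maximum drawdown, both in expectation, is $\min\{1,T^{1/3}/\sqrt n\}$ up to logarithmic factors in $nT$. Gates that use only paired differences cannot beat order $\min\{1,\sqrt{T/n}\}$. If net improvement is counted only over the whole run, a gate that sees the scores needs just polylogarithmic dependence on $T$. Our gate is a veto that can follow any other gate, including TRUST, whose error guarantee it preserves.

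## 1 Introduction

In recursive self-improvement, a proposer edits an agent and a gate decides whether the edited agent replaces the current one. The gate works from noisy scores. It can fail by discarding progress or by admitting losses, and both failures accumulate over a run.

Gao, Qi and Cui (2026) address this with TRUST, which tests whether a candidate is less than $\varepsilon$ worse than the incumbent. TRUST controls the false evolution rate (FER), the expected fraction of accepted updates that lose $\varepsilon$ or more. For fixed $T$ and growing samples, they show that its true evolution rate (TER), the expected fraction of improvements accepted, tends to one. Their bounds on the final gain and the maximum drawdown, however, contain a loss term that can be of order $T\varepsilon$. They leave open how to optimize gain under a safety constraint.

A conservative gate removes the drawdown, but it also discards every improvement below the noise level, and many such improvements can add up to a large gain. We ask how much improvement a gate must give up in order to keep its drawdown small. The answer depends sharply on how forgone improvement is counted and on what the gate observes (Table 1).

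**Table 1.** The smallest bound that one gate can place on both expected drawdown and expected forgone improvement, for all proposers. The gate has $n$ fresh tasks per round, and $n,T$ exceed a constant. Tildes hide powers of $\log(nT)$.

| Forgone improvement | Gate observes | Best bound |
|---|---|---|
| All missed improvements | Scores | $\Theta(\min\{1,T/\sqrt n\})$ |
| Net, worst stretch or whole run | Differences only | $\tilde\Theta(\min\{1,\sqrt{T/n}\})$ |
| Net, worst stretch | Scores | $\tilde\Theta(\min\{1,T^{1/3}/\sqrt n\})$ |
| Net, whole run | Scores | $\tilde O(1/\sqrt n)$ |

**Our contributions.** (a) We construct a veto that bounds the drawdown of any gate. In expectation, the updates that it blocks have total effect at most $1/(nT)$. (b) We find the trade-off between drawdown $D$ and the net improvement $R$ discarded over the worst stretch. Up to logarithms it is $DR^2\asymp T/n^{3/2}$, for $R$ between $n^{-1/2}$ and $\sqrt{T/n}$ and $D$ below a small constant. The lower bound holds even if the gate is told the exact score of every incumbent. (c) We show that two features of TRUST, namely TER near one and testing on paired differences alone, each force a polynomially worse rate.

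## 2 Related Work

**Acceptance gates.** SGM (Wu et al., 2025), PACE (Shawn, 2026) and TRUST control testing errors. Cai et al. (2026) bound the cost of validating one update from below. The accumulation of tolerated losses is known in clinical trials as biocreep (Everson-Stewart and Emerson, 2010).

The closest work on remedies is TAME (Hamm and Zhang, 2026). It shows that losses within task categories accumulate when each update is compared with the incumbent, and that comparing with the starting or record score stops this. The Ladder (Blum and Hardt, 2015) also compares with a record. We take the idea of an absolute anchor from this work. TAME describes the price of an anchor by ordering the sets of accepted candidates, and it protects the average score with a margin above the noise. We know of no earlier minimax rate for this price.

**Online learning and testing methods.** Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) obtain almost no regret to one preferred expert and square-root regret to the others. Our brake is a noisy version of that idea, written as a CUSUM statistic (Page, 1954). Our floor test is a sequential test in the sense of Wald (1945), and its acceptance probability has the form of Barker's (1965) rule.

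The lower bound hides a good stretch in a window where the gate seldom accepts. This device comes from apple tasting (Helmbold et al., 2000) and from the impossibility of strongly adaptive bandit algorithms (Daniely et al., 2015). We combine it with a sparse mixture in the style of Ingster (1997). Our setting differs from these because the gate previews each effect with noise and can also measure the sum of all accepted effects with noise that does not accumulate.

## 3 Problem Formulation

We use the loop of Gao, Qi and Cui. Task scores lie in $[0,1]$, and $J(\theta)$ is the population score of solver $\theta$. In round $t$ a proposer submits $\widetilde\Theta_t$, and the gate chooses $A_t\in\{0,1\}$. Write
$$J_t=J(\Theta_t),\qquad \Delta_t=J(\widetilde\Theta_t)-J_{t-1},\qquad J_t=J_{t-1}+A_t\Delta_t .$$
The gain and the maximum drawdown are
$$G(T)=\mathbb E[J_T-J_0],\qquad \mathrm{MDD}=\max_{0\le r\le t\le T}(J_r-J_t).$$
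With $U_T$ improving candidates ($\Delta_t>0$), of which $S_T$ are accepted, $\mathrm{TER}=\mathbb E[S_T/(U_T\vee1)]$.

**Information flow.** The proposer may use the whole completed history. Once the candidate is fixed, the gate may run it and the incumbent on at most $n$ fresh i.i.d. tasks. It sees both scores on each task and learns about the solvers in no other way. It knows $n$ and $T$, remembers the past, and may randomize. A *difference gate* sees only the paired score differences. Enough fresh tasks are available in the regime where TRUST's power is proved, since there $T$ is fixed and $n$ is a vanishing fraction of the pool.

**Forgone improvement.** We compare three measures:
$$\mathrm{MI}=\sum_{t\le T}(1-A_t)(\Delta_t)_+,\qquad \mathrm{MSF}=\max_{0\le r\le t\le T}\sum_{r<i\le t}(1-A_i)\Delta_i,\qquad \mathrm{NET}=\sum_{t\le T}(1-A_t)\Delta_t .$$
They satisfy $\mathrm{MI}\ge\mathrm{MSF}\ge\mathrm{NET}$. The missed improvement MI is what TRUST's gain bound makes negligible. The *maximum shortfall* MSF mirrors MDD. Drawdown measures the worst stretch relative to rejecting everything, and shortfall measures the worst stretch relative to accepting everything.

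A gate may also act as a veto after a *reference gate*, which first issues a recommendation $\bar A_t\in\{0,1\}$ using its own tasks. We then require $A_t\le\bar A_t$ and replace $1-A_t$ by $\bar A_t-A_t$ in MSF and NET. Unless a reference is mentioned, $\bar A_t\equiv1$.

These measures refer to the candidates actually proposed. For one natural class, MSF also bounds a counterfactual quantity. Call a proposer *monotone* if $J(\widetilde\Theta_t)=F_t(J_{t-1})$, where the maps $F_t:[0,1]\to[0,1]$ are fixed in advance, nondecreasing and 1-Lipschitz. This covers fixed candidate lists, additive edits, and edits with diminishing returns. An ungated agent would follow $J_0^*=J_0$ and $J_t^*=F_t(J_{t-1}^*)$. Define $\mathrm{LAG}=\max_t(J_t^*-J_t)$. Since
$$J_t^*-J_t\le (J_{t-1}^*-J_{t-1})_+ +(1-A_t)\Delta_t,$$
induction gives
$$\mathrm{LAG}\le\mathrm{MSF}.\tag{1}$$

For a measure $X$, let
$$\mathcal V(X)=\inf_{\text{gates}}\max\{\sup\mathbb E[\mathrm{MDD}],\ \sup\mathbb E[X]\}.$$
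The suprema range over task distributions, solvers and proposers. For $X=\mathrm{LAG}$, both range over monotone proposers only. Below, $c$ and $C$ denote positive universal constants.

## 4 A Gate with a Sliding Floor

The gate has one tuning parameter $\rho\in[1,\sqrt T]$. Set
$$\Lambda=4\log(2nT),\qquad m=\lfloor n/2\rfloor,\qquad k=\big\lfloor\sqrt{m/(4\Lambda)}\big\rfloor .$$
If $k<2\Lambda$, the gate copies the reference. Otherwise let $s=1/k$, which is the resolution of one round's estimates.

### 4.1 The Floor Test

The gate keeps a floor $f$. Given the candidate's scores $u_1,\dots,u_m$, it runs a walk from $0$ whose $i$th step is $+1$ with probability $\frac12+\frac{u_i-f}{4}$ and $-1$ otherwise. The test accepts if the walk reaches $k$ before $-k$ within $m$ steps.

Let $d'=J(\widetilde\Theta_t)-f$. Without the limit of $m$ steps, the gambler's ruin formula gives acceptance probability
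$$\pi(d')=\frac1{1+\omega(d')},\qquad\text{where }\ \omega(d)=\Big(\frac{2-d}{2+d}\Big)^k .$$
Randomizing the steps makes this probability depend on the candidate only through its mean score.

Such a floor costs almost nothing in expected net gain. The function $\psi(d)=\int_d^2\omega(v)\,dv$ is convex. If the incumbent is at height $d=d'-\Delta_t$ above the floor, convexity gives
$$(1-\pi(d'))\Delta_t+\pi(d')\big(\psi(d')-\psi(d)\big)\le0.\tag{2}$$
Thus the expected effect of rejected updates is paid for by a fall in $\psi$. The potential $\psi$ is nonnegative and starts near zero, so in expectation the gate discards almost no net improvement over the whole run.

### 4.2 Slips and the Brake

A single stretch of rounds can still discard as much as the value of $\psi$ at its start. To cap this value, we lower the floor when the odds against acceptance reach about $\rho$. We call this a *slip*, and each slip adds to the drawdown.

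To keep slips rare, a *brake* blocks candidates when the recent differences show a drift below about $-s/\rho$ per round. The remaining constants are
$$H=s(\Lambda+1),\qquad \eta=\frac1{30\rho},\qquad \lambda=\frac\eta s,\qquad a\ge0\ \text{ with }\ \omega(-a)=\rho .$$

**Algorithm 1.** Start with $f=-\infty$ and $w=\Lambda$. If $\bar A_t=0$, reject and change nothing. Otherwise:

1. Run both solvers on $m$ fresh tasks. Let $\hat x$ and $\hat y$ be the mean scores of the incumbent and the candidate.
2. If $\hat x-f>H$ (a *raise*) or $\hat x-f<-a$ (a *slip*), set $f\leftarrow\hat x-H$.
3. If $\hat y-\hat x>s$, accept. If $\hat y-\hat x<-s$, reject. Either decision ends the round. Otherwise call the round *close* and continue.
4. Run both solvers on $m$ further fresh tasks, and let $\hat\Delta$ be the mean difference.
5. With probability $e^{-w}$, using an independent coin, reject (the *brake*). Otherwise apply the floor test to the candidate's scores from line 4.
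6. Set $w\leftarrow\operatorname{clip}(w+\lambda\hat\Delta+30\eta^2,\,0,\,\Lambda)$.

## 5 Theoretical Analysis

All results are in the model of Section 3. We begin with the guarantee for Algorithm 1.

**Theorem 1.** *For all $n,T\ge1$ and $\rho\in[1,\sqrt T]$, every proposer and every reference gate, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{MDD}]\le \frac{C\Lambda^{3/2}}{\sqrt n}\Big(\Lambda+\frac T{\rho^2}\Big),\qquad \mathbb E[\mathrm{MSF}]\le\frac{C\Lambda^{3/2}\rho}{\sqrt n},\qquad \mathbb E[\mathrm{NET}]\le\frac1{nT}.$$

The last bound says that $G(T)\ge\sum_t\mathbb E[\bar A_t\Delta_t]-1/(nT)$. With $\rho=\sqrt T$, the agent therefore keeps the expected total effect of the reference's recommendations along the realized run, while its expected drawdown is at most $C\Lambda^{5/2}/\sqrt n$.

The veto also preserves FER control. Let the reference be TRUST on fresh tasks, with levels $\alpha_t$ computed from the number $R_{t-1}$ of updates actually made. A candidate with $\Delta_t\le-\varepsilon$ is still accepted with conditional probability at most $\alpha_t$. As in the original proof, the FER is then at most $\mathbb E\sum_t\alpha_t/(R_{t-1}+1)$, which TRUST keeps below its budget $q$.

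The next theorem shows that the trade-off in $\rho$ is optimal up to logarithms. The correspondence is $\ell=\rho^2$.

**Theorem 2.** *There is a universal constant $\ell_0$ such that the following holds for every $n\ge1$, every integer $\ell\in[\ell_0,T]$ and every gate, even one that is told the exact score of each incumbent.*

*(a) Some monotone proposer forces*
$$\mathbb E[\mathrm{MDD}]\ge c\min\Big\{1,\frac{T}{\ell\sqrt{n\log\ell}}\Big\}\qquad\text{or}\qquad \mathbb E[\mathrm{MSF}]\ge c\sqrt{\ell/n}.$$

*(b) If also $\ell\le n$, some monotone proposer forces*
$$\mathbb E[\mathrm{MDD}]\ge c\min\Big\{\sqrt{\ell/n},\frac{T}{\ell\sqrt{n\log\ell}}\Big\}\qquad\text{or}\qquad \mathbb E[\mathrm{LAG}]\ge c\sqrt{\ell/n}.$$

The proof hides about $\rho$ improvements of size $n^{-1/2}$ among $\rho^2$ candidates that each lose about $1/(\rho\sqrt n)$. The evaluations do not reveal this mixture, so the gate finds it only by accepting one of the improvements. It must therefore accept about one candidate in $\rho$ throughout the run. When nothing is hidden, those acceptances cost $T/(\rho^2\sqrt n)$.

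**Corollary 1 (cube-root law).** *For $n,T\ge C$,*
$$\frac{c}{\sqrt{\log T}}\min\Big\{1,\frac{T^{1/3}}{\sqrt n}\Big\}\le\mathcal V(\mathrm{LAG})\le\mathcal V(\mathrm{MSF})\le C\Lambda^{5/2}\min\Big\{1,\frac{T^{1/3}}{\sqrt n}\Big\}.$$

So about $T^{2/3}$ tasks per round, up to logarithms, are necessary and sufficient to keep both errors below a small constant. The last theorem shows that asking for TER near one raises this to $T^2$, and that using only differences raises it to about $T$.

**Theorem 3.** *Let $n,T\ge1$.*

*(a) We have $\mathcal V(\mathrm{MI})\asymp\min\{1,T/\sqrt n\}$. Moreover, there is a randomized proposer against which every gate with $\mathrm{TER}\ge15/16$ has $G(T)\le-c\min\{1,T/\sqrt n\}$.*

*(b) If the infimum in $\mathcal V$ is restricted to difference gates, then*
$$c\min\{1,\sqrt{T/n}\}\le\mathcal V(\mathrm{NET})\le\mathcal V(\mathrm{MSF})\le C\Lambda^{3/2}\min\{1,\sqrt{T/n}\}.$$

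Part (a) shows that no gate with TER near one can avoid a loss that is linear in $T$ until it reaches a constant. Part (b) applies to the greedy gate, and to TRUST whenever its allocator also sees only differences. The absolute scores that remove this barrier are already computed in a paired evaluation.

## 6 Conclusion and Limitations

The price of drawdown control depends on what the gate must retain. It is linear in $T$ if the gate must accept every improvement. It is of order $T^{1/3}$ if the gate must keep up over every stretch, and polylogarithmic if it must keep up only in total.

These are results about rates. The logarithmic factors do not match, and we report no experiments. Our constants are large: Algorithm 1 departs from the reference only when $n\ge32\Lambda^3$, far above the 40 tasks per round in TRUST's experiments. The upper bound needs fresh tasks. The lower bounds treat solvers as black boxes, so they do not cover an LLM that can judge an edit by reading it. Theorem 2 also uses the hard cap of $n$ tasks per round. We have not determined the rate when unused evaluations can be carried over or spent on rejected candidates.

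# Appendix

## A Proof of the Upper Bound

We prove Theorem 1. If $k<2\Lambda$, then $n\le73\Lambda^3$. The drawdown bound then exceeds one for large $C$, and $\mathrm{MSF}=\mathrm{NET}=0$. So assume $k\ge2\Lambda$. Then
$$\Lambda\ge5,\qquad ms^2\ge4\Lambda,\qquad 2s\Lambda\le1,\qquad n^{-1/2}\le s\le7\sqrt{\Lambda/n}.$$
Once set, the floor lies in $[-1,1]$, so the step probabilities of the walk are valid.

**Step 1: Pass to an ideal gate.** The *ideal gate* differs from Algorithm 1 in two ways. It clips $\hat x$ and $\hat y$ to within $s/2$ of their means, and $\hat\Delta$ to within $s$ of its mean. It also continues each walk on extra fresh tasks until the walk reaches $\pm k$.

By Hoeffding's inequality, each clip takes effect with probability at most $2e^{-2\Lambda}$.

For a walk from $0$ with up-probability $p$, the absolute value is a Markov chain (Ross, 1996, Section 4.1). It moves up from $j$ with probability
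$$\frac{p^{j+1}+(1-p)^{j+1}}{p^j+(1-p)^j}\ge\frac12\quad(j\ge1),$$
and it always moves up from $0$. Its square thus grows by at least one per step in expectation, and the expected time to reach $k$ from any state is at most $k^2$. Applying Markov's inequality to blocks of $2k^2$ steps, the walk exceeds $m$ steps with probability at most $2^{1-2\Lambda}$.

Since $6e^{-2\Lambda}+2^{1-2\Lambda}\le e^{-\Lambda}$, the two runs can be coupled to agree with probability at least $1-Te^{-\Lambda}$. After a discrepancy, the proposer and the reference may act arbitrarily. We analyze the ideal gate until the last step.

For this gate, line 3 accepts only if $\Delta_t>0$ and rejects only if $\Delta_t<0$. In a close round, $|\Delta_t|\le2s$. Define three variables, each equal to $\Delta_t$ in the stated case and to zero otherwise:

- $\Delta_t^{\rm br}$, if the brake rejects;
- $\Delta_t^{\rm in}$, if the candidate enters the floor test;
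- $\Delta_t^{\rm fl}$, if the floor test rejects.

Then
$$(\bar A_t-A_t)\Delta_t\le\Delta_t^{\rm br}+\Delta_t^{\rm fl},\qquad A_t\Delta_t\ge\Delta_t^{\rm in}-\Delta_t^{\rm fl}.\tag{3}$$

**Step 2: Control the floor.** We have $(\log\omega)'(d)=-4k/(4-d^2)$. This is at most $-1/s$ on $(-2,2)$ and at least $-4/(3s)$ on $[-1,1]$. Consequently $\psi\le s\omega$ and $a\le s\log\rho\le s\Lambda/8$.

The band $\mathcal B=[-a-2s,H+2s]$ lies in $[-1,1]$, and $\omega\le\rho e^{8/3}\le15\rho$ on it. It follows that
$$\begin{aligned}
\psi(d)&\le15s\rho&&\text{for }d\ge-a-2s,\\
\psi(d)&\le se^{-\Lambda}&&\text{for }d\ge H-s/2,\\
\psi(d)&\ge s\,\omega(-a+3s/2)\ge s\rho/8&&\text{for }d\le-a+s/2 .
\end{aligned}\tag{4}$$

After line 2 we have $-a\le\hat x-f\le H$. In a close round, the true heights of both solvers above the floor therefore lie in $\mathcal B$. Every round ends with $J_t-f\ge-a-2s$. We need an exponential form of (2).

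**Lemma 1.** *For $d,d'\in\mathcal B$,*
$$(1-\pi(d'))\,e^{\lambda(d'-d)}+\pi(d')\,e^{\lambda(\psi(d')-\psi(d))}\le1 .$$

*Proof.* Let $g(v)=\omega(v)e^{\lambda(v-\psi(v))}$. On $\mathcal B$,
$$(\log g)'\le-1/s+\lambda(1+15\rho)\le0 .$$
Since $1-\pi=\pi\omega$, the derivative of the left side of the lemma with respect to $d$ is
$$\lambda\pi(d')e^{\lambda(\psi(d')-d)}\,[g(d)-g(d')].$$
This is nonnegative for $d<d'$ and nonpositive for $d>d'$. The maximum is thus at $d=d'$, where the value is one. ∎

Let $\psi_t=\psi(J_t-f)$ at the end of round $t$, with $\psi_t=0$ while $f=-\infty$. Let $\sigma_t$ indicate a slip. By (4), line 2 increases $\psi+s\rho\sigma_t/8$ by at most $se^{-\Lambda}$. An acceptance in line 3 decreases $\psi$, and Lemma 1 covers the floor test. Hence
$$M_t^{(1)}=\exp\Big\{\lambda\Big[\sum_{i\le t}\big(\Delta_i^{\rm fl}+s\rho\sigma_i/8\big)+\psi_t-tse^{-\Lambda}\Big]\Big\}$$
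is a supermartingale, and $0\le\psi_t\le15s\rho$.

**Step 3: Control the brake.** Let $w_t$ be the value of $w$ after round $t$, and let $\Gamma(w)=w+e^{-w}$. We show that
$$M_t^{(2)}=\exp\Big\{\lambda\sum_{i\le t}\Delta_i^{\rm br}+e^{-w_t}-te^{-\Lambda}\Big\},\qquad M_t^{(3)}=\exp\Big\{-\lambda\sum_{i\le t}\Delta_i^{\rm in}+\Gamma(w_t)-52t\eta^2\Big\}$$
are supermartingales. Only close rounds need checking.

Condition on everything through line 3. Put $b=e^{-w_{t-1}}$, $v=\lambda\Delta_t$ and $\xi=\lambda\hat\Delta+30\eta^2$. Then $|v|\le2\eta$ and $|\xi|\le4\eta$. The variable $\xi$ lies in an interval of length $2\eta$ and is independent of the brake's coin. Clipping changes the mean of $\hat\Delta$ by at most $4e^{-2\Lambda}\le\eta s$, so
$$v+29\eta^2\le\mathbb E\xi\le v+31\eta^2 .$$
We use Hoeffding's lemma and the inequality $e^z-1\le z+z^2$ for $|z|\le1$.

For $M^{(2)}$, the three relevant bounds are
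$$\begin{aligned}
\mathbb Ee^{\lambda\Delta_t^{\rm br}}&=1+b(e^v-1)\le e^{b(v+4\eta^2)},\\
e^{-w_t}-b&\le b(e^{-\xi}-1)+e^{-\Lambda}\le-b\xi+16b\eta^2+e^{-\Lambda},\\
\mathbb Ee^{-b\xi}&\le e^{-b(v+29\eta^2)+b\eta^2/2}.
\end{aligned}$$
By independence, the conditional mean of $M_t^{(2)}/M_{t-1}^{(2)}$ is at most $\exp\{b\eta^2(4+16-29+\tfrac12)\}\le1$.

For $M^{(3)}$, note that $\Gamma$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$, so clipping to $[0,\Lambda]$ cannot increase it. Therefore
$$\begin{aligned}
\mathbb Ee^{-\lambda\Delta_t^{\rm in}}&\le e^{(1-b)(-v+4\eta^2)},\\
\Gamma(w_t)-\Gamma(w_{t-1})&\le\xi+b(e^{-\xi}-1)\le(1-b)\xi+16\eta^2,\\
\mathbb Ee^{(1-b)\xi}&\le e^{(1-b)(v+31\eta^2)+\eta^2/2}.
\end{aligned}$$
The terms in $v$ cancel, and $4+16+31+\frac12\le52$. This proves the claim.

**Step 4: Bound every stretch.** By Markov's inequality, with probability at least $1-3T^2e^{-\Lambda}$ we have $M_t^{(j)}\le e^\Lambda M_r^{(j)}$ for all $r<t$ and $j=1,2,3$. The function $\Gamma$ varies by at most $\Lambda$ on $[0,\Lambda]$, and $1/\lambda=30s\rho$. On this event, the sums over any stretch $(r,t]$ satisfy
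$$\sum\Big(\Delta_i^{\rm fl}+\frac{s\rho\sigma_i}8\Big)\le\frac{\Lambda+1}\lambda,\qquad\sum\Delta_i^{\rm br}\le\frac{\Lambda+2}\lambda,\qquad-\sum\Delta_i^{\rm in}\le\frac{2\Lambda+52T\eta^2}\lambda.\tag{5}$$
By (3), this gives $\mathrm{MSF}\le30s\rho(2\Lambda+3)$.

Now take a stretch with $J_t<J_r$. We may assume $\bar A_{r+1}=1$, since the score does not change in rounds with $\bar A_i=0$. By (3), $\sum\Delta_i^{\rm fl}\ge\sum\Delta_i^{\rm in}$ on this stretch. The first and third bounds in (5) then limit the number $N$ of slips in it:
$$N\le240\,(3\Lambda+1+52T\eta^2).$$
After line 2 of round $r+1$, the floor is at least $J_r-H-s/2$. Each later slip lowers it by at most $H+a+5s/2$, and at the end $J_t\ge f-a-2s$. Thus
$$J_r-J_t\le(N+1)(H+a+3s)\le3s\Lambda(N+1)\le Cs\Lambda(\Lambda+T/\rho^2).$$

**Step 5: Return to Algorithm 1.** The exceptional events of Steps 1 and 4 have total probability at most $4T^2e^{-\Lambda}$. Since $\mathrm{MDD}\le1$ and $\mathrm{MSF}\le T$, they add at most $1/n$ to either expectation. The first two bounds of the theorem follow from $s\le7\sqrt{\Lambda/n}$.

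For the third, apply Jensen's inequality to $M_T^{(1)}$ and $M_T^{(2)}$, using $\psi_0=0$ and $w_0=\Lambda$. Together with (3), this shows that the ideal gate has
$$\mathbb E[\mathrm{NET}]\le Tse^{-\Lambda}+30s\rho(T+1)e^{-\Lambda}\le7T^2e^{-\Lambda}.$$
The coupling adds at most $2T^2e^{-\Lambda}$. Finally, $9T^2e^{-\Lambda}\le1/(nT)$. ∎

## B Proof of the Lower Bound

### B.1 Proof of Theorem 2

A solver with population score $p$ returns an independent Bernoulli$(p)$ score on each run, whatever the task. Let $J_0=1/2$, and reveal $J_{t-1}$ to the gate at the start of round $t$. Runs of the incumbent then carry no information. We may assume that the gate sees all $n$ runs of the candidate. Set
$$\nu=\log\ell,\qquad h=\frac1{2\sqrt{n\nu}},\qquad \mu=\frac1{100\sqrt{n\ell}},\qquad\delta=\frac{2\mu}h=\frac1{25}\sqrt{\frac\nu\ell}.$$
Choose $\ell_0$ so that $\nu\ge4$, $\delta\le1/100$ and $\delta\ell\ge160$ for all $\ell\ge\ell_0$. Take $\gamma=1/4$ for part (a) and $\gamma=\mu\ell/4$ for part (b). In both cases $2\mu\le\gamma\le1/4$.

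**Step 1: Find a quiet window.** The baseline proposer uses $F_t(x)=\max\{x-\mu,\,1/2-\gamma\}$. Denote its law by $\mathbb P_0$. The score never rises, so $\mathrm{MDD}=1/2-J_T$. Put $D=\mathbb E_0[\mathrm{MDD}]$. The first alternative of the theorem holds unless
$$D\le\min\Big\{\frac\gamma{20},\frac{hT}{400\ell}\Big\},$$
so assume this inequality.

Call round $t$ *open* if $J_{t-1}\ge1/2-\gamma/2$. By Markov's inequality, all rounds are open with $\mathbb P_0$-probability at least $0.9$. Let $A_t'$ indicate an acceptance in an open round. Each such acceptance loses exactly $\mu$, so $\mathbb E_0\sum_tA_t'\le D/\mu$.

There are at least $T/(2\ell)$ disjoint windows of $\ell$ consecutive rounds. For one of them, $W$, the count $K=\sum_{t\in W}A_t'$ satisfies
$$\delta\,\mathbb E_0K\le\frac{4D\ell}{hT}\le\frac1{100}.$$

**Step 2: Hide improvements in the window.** Draw independent Bernoulli$(\delta)$ variables $I_t$, $t\in W$, before the run. The alternative proposer uses
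$$F_t(x)=\operatorname{clip}(x-\mu+hI_t,\ 1/2-\gamma,\ 1)\qquad(t\in W),$$
and agrees with the baseline elsewhere. It is monotone for every draw. Denote its law by $\mathbb P_1$. Let $E$ be the event that every round in $W$ is open and no candidate with $I_t=1$ is accepted.

In an open round of the baseline, the candidate has score $p=J_{t-1}-\mu\in[1/4,1/2]$. Let $L_t$ be the likelihood ratio of its $n$ runs under score $p+h$ relative to score $p$. In other rounds set $L_t=1$.

On $E$, the revealed incumbent scores evolve exactly as under the baseline. In an accepted round, $E$ requires $I_t=0$, while in a rejected round either value is allowed. Summing over the $I_t$ gives
$$\mathbb P_1(E)=\mathbb E_0\Big[\mathbf 1\{\text{all rounds of }W\text{ are open}\}\prod_{t\in W}(1+z_t)\Big],\qquad z_t=\delta(L_t-1)-\delta L_tA_t'.\tag{6}$$

**Step 3: Show that the gate misses them.** The likelihood ratio of one run is $1+Y$, where $Y$ has mean zero and a range of length $h/(p(1-p))\le16h/3$. By Hoeffding's lemma, for every real $j\ge1$,
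$$\mathbb E_0[L_t^j\mid\text{past}]\le(\mathbb E_0e^{jY})^n\le e^{4nj^2h^2}=e^{j^2/\nu}.$$
The variables $L_t-1$ are martingale differences, and $j=2$ bounds their variances by $e^{4/\nu}-1\le8/\nu$. Hence
$$\delta^2\,\mathbb E_0\sum_{t\in W}(L_t-1)^2\le\frac8{625}<0.013,\qquad\delta\,\mathbb E_0\Big|\sum_{t\in W}(L_t-1)\Big|<0.114.$$
Hölder's inequality with exponent $\nu$ gives
$$\mathbb E_0\sum_{t\in W}L_tA_t'\le(\ell e^\nu)^{1/\nu}(\mathbb E_0K)^{1-1/\nu}\le e^2(1+\mathbb E_0K).$$

We have $z_t\ge-\delta$, so $\log(1+z_t)\ge z_t-z_t^2$. Also $z_t^2\le\delta^2(L_t-1)^2+\delta A_t'$, because $z_t=-\delta$ when $A_t'=1$. The negative part of $Z=\sum_{t\in W}\log(1+z_t)$ therefore satisfies
$$\mathbb E_0[Z_-]\le0.114+0.013+e^2\delta(1+\mathbb E_0K)+\delta\,\mathbb E_0K\le0.3.$$
Since $e^Z\ge1-Z_-$, equation (6) yields $\mathbb P_1(E)\ge0.9-0.3=0.6$.

**Step 4: Count the loss.** By Chebyshev's inequality, $\sum_{t\in W}I_t\ge\frac34\delta\ell$ with probability at least $1-16/(\delta\ell)\ge0.9$. So with $\mathbb P_1$-probability at least $1/2$, the event $E$ occurs and
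$$\sum_{t\in W}(hI_t-\mu)\ge\mu\ell/2 .$$
On this event, $\Delta_t=hI_t-\mu$ throughout $W$, and only negative effects are accepted. Thus $\mathrm{MSF}\ge\mu\ell/2$, and $\mathbb E_1[\mathrm{MSF}]\ge\sqrt{\ell/n}/400$.

For part (b), the gated score stays at most $1/2$ throughout $W$ on the same event. The ungated score enters $W$ at no less than $1/2-\gamma$. It either reaches $1$ during $W$ or leaves $W$ at no less than
$$1/2-\gamma+\mu\ell/2=1/2+\mu\ell/4 .$$
Hence $\mathbb E_1[\mathrm{LAG}]\ge\sqrt{\ell/n}/800$. In both parts, some fixed draw of $(I_t)$ does at least as well as the average. ∎

### B.2 Proof of Corollary 1

Apply Theorem 2(b) with $\ell=\lfloor\min\{T^{2/3},n\}\rfloor$, for which $T/\ell\ge\sqrt\ell$. This gives the first inequality. The second follows from (1). For the third, use the better of two gates: Algorithm 1 with $\rho=T^{1/3}$, and the gate that accepts everything, which has $\mathrm{MDD}\le1$ and $\mathrm{MSF}=0$. ∎

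## C Proof of the Separations

We prove Theorem 3. In both upper bounds, the minimum with one comes from accepting everything.

**Part (a).** Use Bernoulli scores with $J_0=1/2$, and set $\mu=\min\{1/(4T),1/(10\sqrt n)\}$. Independently in each round, the proposer offers $\Delta_t=\mu$ with probability $1/4$ and $\Delta_t=-\mu$ otherwise. All population scores stay in $[1/4,3/4]$.

Let $a_t^\pm$ be the acceptance probability given $\Delta_t=\pm\mu$. Given the past, the two laws of the candidate's runs have Kullback–Leibler divergence at most $64n\mu^2/3$. Pinsker's inequality gives $a_t^-\ge a_t^+-1/3$. Therefore
$$G(T)=\mu\sum_t\Big(\frac{a_t^+}4-\frac{3a_t^-}4\Big)\le\mu\sum_t\Big(\frac14-\frac{a_t^+}2\Big)=2\,\mathbb E[\mathrm{MI}]-\frac{\mu T}4 .$$
Since $\mathbb E[\mathrm{MDD}]\ge-G(T)$, we obtain $\mathcal V(\mathrm{MI})\ge\mu T/12$. Also
$$\mathbb E[\mathrm{MI}]=\mu\,\mathbb E[U_T-S_T]\le\mu T(1-\mathrm{TER}),$$
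so $\mathrm{TER}\ge15/16$ implies $G(T)\le-\mu T/8$.

For the upper bound, the greedy gate mistakes the sign of $\Delta_t$ with conditional probability at most $e^{-n\Delta_t^2/2}$. Hence
$$\mathbb E[\mathrm{MDD}+\mathrm{MI}]\le T\sup_{x\ge0}xe^{-nx^2/2}\le T/\sqrt n .$$

**Part (b).** Let a run of solver $\theta$ score $J(\theta)+\zeta$, where $\zeta$ is independent noise with density $\varphi(x)=4\cos^2(2\pi x)$ on $[-1/4,1/4]$. Start at $J_0=1/2$ and set
$$\mu=\min\Big\{\frac1{4T},\frac1{8\pi\sqrt{nT}}\Big\}.$$
One proposer always offers $\Delta_t=\mu$, and another always offers $\Delta_t=-\mu$. All task scores stay in $[0,1]$. Whatever the gate decides, its observations are i.i.d. copies of $\pm\mu+\zeta-\zeta'$.

Since $\|(\sqrt\varphi)'\|_2=2\pi$, we have
$$\big\|\sqrt{\varphi(\cdot-\mu)}-\sqrt{\varphi(\cdot+\mu)}\big\|_2\le4\pi\mu .$$
Squared Hellinger distance is subadditive over independent observations. The two laws of all $nT$ observations are therefore within $4\pi\mu\sqrt{nT}\le1/2$ in total variation. The number $R_T$ of acceptances thus satisfies $\mathbb E_+R_T-\mathbb E_-R_T\le T/2$, and
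$$\mathbb E_-[\mathrm{MDD}]+\mathbb E_+[\mathrm{NET}]=\mu\,\mathbb E_-R_T+\mu\,(T-\mathbb E_+R_T)\ge\mu T/2 .$$

For the upper bound, take Algorithm 1 with $\rho=\sqrt T$, delete line 2, and accept in place of the floor test. This is a difference gate. If $k<2\Lambda$, the claimed bound exceeds one for large $C$. Otherwise Steps 1 and 3 of Appendix A apply unchanged, and (3) holds with $\Delta_t^{\rm fl}=0$. The last two bounds in (5), together with Step 5, show that both $\mathbb E[\mathrm{MSF}]$ and $\mathbb E[\mathrm{MDD}]$ are at most $C\Lambda/\lambda\le C'\Lambda^{3/2}\sqrt{T/n}$ for a universal constant $C'$. ∎
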